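# The Query Complexity of Learning the Crowd Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many triplet comparisons are needed to learn the crowd kernel of $n$ objects in $d$ dimensions. In the relative similarity model of Tamuz et al. (2011), predicting the crowd's answer probability on every triple to within $\epsilon$ takes
$$\tilde\Theta\big(n\min\{n,\,d^{3/2}\}/\epsilon^2\big)$$
adaptive queries. The upper bound is attained in polynomial time and polylogarithmically many rounds. It holds for every configuration, with no assumption on scale, separation or conditioning. The lower bound shows that the parameter count $nd$ is not the right answer. Nonadaptive algorithms need $\Omega(n^3/\epsilon^2)$ queries, even on a line.

## 1 Introduction

A similarity kernel can be learned without any features, by asking people whether an object $a$ is closer to $b$ or to $c$. Each answer costs money, and there are about $n^3$ possible questions. Tamuz, Liu, Belongie, Shamir and Kalai (2011) proposed a scale-invariant model of the answers and a heuristic for choosing questions adaptively. In their experiments a few dozen questions per object sufficed. Their theorem concerns fitting the model to a given stream of triples. It leaves open how many questions a kernel requires, and how much is gained by choosing them well.

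We answer both questions in their model. In any fixed dimension, polylogarithmically many adaptive questions per object predict the crowd on *all* triples to constant accuracy. Without adaptation, the number of questions per object must be quadratic in $n$. As the dimension grows, the cost per object grows like $d^{3/2}$ until it reaches $n$. Thus, up to logarithms, low dimension stops helping in the worst case at $d=n^{2/3}$, where the kernel still has only $n^{5/3}$ parameters.

The exponent has a simple source. Describe each object by its similarities to about $d$ landmarks, each measured $t$ times. Comparing two such descriptions multiplies noise by noise, and the resulting $d$ products sum to about $\sqrt d/t$. Keeping this small takes $t\approx\sqrt d$. Our lower bound shows that no adaptive strategy avoids this cost.

### 1.1 Every triple versus a typical triple

Most guarantees for triplet embedding bound an average error. If the data consist of many tight clusters, a random triple almost never lies inside one of them. A kernel can then have small average error while saying nothing about which necktie is the best substitute for a given necktie. Similarity search depends on exactly these rare triples, so we ask for accuracy on all of them.

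In a scale-invariant model, this means recovering the shape of every cluster, however small it is and however deeply it is nested. Our bounds do not depend on the ratio of the largest distance to the smallest, even logarithmically.

## 2 Benefits of adaptation

Clusters are also what defeats a fixed list of questions. The model is defined in Section 4.

**Proposition 1.** *Let $d=1$, $\mu=0$, and let $\epsilon$ be below a small constant. A nonadaptive algorithm that predicts all triples to within $\epsilon$, with probability $2/3$ on every configuration, makes $\Omega(n^3/\epsilon^2)$ queries.*

*Proof.* With $Q$ queries, some set $\{a,b,c\}$ receives at most $Q/\binom n3$ of them in expectation. Put the other objects at $1,\dots,n-3$. Put $a$ at $0$, $b$ at $-s$, and $c$ at either $s$ or $(1+8\epsilon)s$. The two values of $p^a_{bc}$ differ by more than $2\epsilon$, so the algorithm must distinguish the two configurations.

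A query inside $\{a,b,c\}$ has log-odds differing by $O(\epsilon)$ between them, and so contributes KL divergence $O(\epsilon^2)$. For any other query, the two answer probabilities have the same limit as $s\to0$. Pinsker's inequality gives $\epsilon^2Q/\binom n3=\Omega(1)$. ∎

Repeating every triple $O(\epsilon^{-2}\log n)$ times is therefore nearly optimal without adaptation. The proposition relies on fine scales. For unit vectors and constant $\mu>0$, comparing each $b$ with one fixed $c$ for each head $a$ already gives $\tilde O(n^2/\epsilon^2)$.

## 3 Related work

For noiseless answers, Jamieson and Nowak (2011) show that determining all comparisons takes $\Omega(dn\log n)$ adaptive queries and $\Omega(n^3)$ random ones. Proposition 1 is in the same spirit. With noise, Jain, Jamieson and Nowak (2016) bound the excess risk on a random triple by $O(\sqrt{dn\log n/m})$ after $m$ random queries, for bounded configurations. Ghosh, Chen and Yue (2019) use landmarks in the logistic model to reach constant average embedding error with order $d^8n\log n$ queries. Lohaus, Hennig and von Luxburg (2019) report that adaptive heuristics often fail to beat random sampling in simulations.

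The two closest results have uniform guarantees. For a fixed head $a$, the relative model is a multinomial logit, which Chierichetti et al. (2026) learn with $O(n\log n/\epsilon^2)$ queries. Doing so for every head costs $\tilde O(n^2/\epsilon^2)$, the best earlier bound we know for our problem. Bhargava, Ganti and Nowak (2016) complete a rank-$r$ positive semidefinite matrix entrywise from adaptively chosen noisy entries. Their bound contains $n\max\{r^{7/2}/\epsilon,\,r^3/\epsilon^2\}$ times factors that depend on the inverse of the landmark matrix. Our Lemma 1 gives $\tilde O(nr^{3/2}/\epsilon^2)$ with no such factors.

We borrow several tools:

- Landmark selection uses the leave-one-out argument for leverage scores of Cohen et al. (2015), in the ridge form of Musco and Musco (2017).
- Our rings resemble the weight clusters of Chierichetti et al. Recovering an unknown shift from an eigenvalue appears in Jain et al.
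- The recursion combines random pivots, used for hierarchies by Emamjomeh-Zadeh and Kempe (2018), with the ball growing of Awerbuch (1985).
- The lower bound hides a correlated pair, as in the light bulb problem of Valiant (1988). Lemma 4 is a version of the Gaussian distinguishing bound of Aaronson and Ambainis (2015). The reduction uses the Bernoulli races of Dughmi et al. (2017).

## 4 Preliminaries

There are $n\ge3$ objects with unknown positions $M_1,\dots,M_n\in\mathbb R^d$ and kernel $K_{ab}=M_a\cdot M_b$. For a parameter $\mu\ge0$, set $D_{aa}=0$ and $D_{ab}=\mu+\|M_a-M_b\|^2$ for $a\ne b$. A *query* $(a;b,c)$ names three distinct objects, of which $a$ is the *head*. In the *relative model*, the answer is $b$ with probability
$$p^a_{bc}=\frac{D_{ac}}{D_{ab}+D_{ac}},\tag{1}$$
and $c$ otherwise, independently of earlier answers.

Tamuz et al. take $\mu>0$ and unit vectors. Our upper bound assumes only that $D_{ab}>0$ for $a\neq b$. The function $\rho(a,b)=\sqrt{D_{ab}}$ is a metric, since it is the distance between the points $(M_a,\sqrt{\mu/2}\,\mathbf e_a)\in\mathbb R^{d+n}$.

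An algorithm is given $n$, $d$ and $\epsilon\le1/4$. It *$\epsilon$-learns* the configuration if it outputs numbers $\hat p^a_{bc}$ with $|\hat p^a_{bc}-p^a_{bc}|\le\epsilon$ for all distinct $a,b,c$. A *round* is a batch of queries asked together. We write $L=\log(n/\epsilon)$, and a tilde hides powers of $L$. The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

We use three standard tail bounds (Vershynin, 2018). Each fails with probability at most $4e^{-x}$. Call a random variable *$t$-noise* if it is the average of $t$ independent centered variables in $[-2,2]$.

- **(F1)** If $e$ has independent $t$-noise coordinates and $w$ is fixed, then $|w\cdot e|\le C\|w\|\sqrt{x/t}$.
- **(F2)** A symmetric $s\times s$ matrix with independent $t$-noise entries on and above the diagonal has norm at most $C\sqrt{(s+x)/t}$.
- **(F3)** If $g$ is standard Gaussian in $\mathbb R^s$ and $x\le s$, then $|g^\top Ag-\operatorname{tr}A|\le C\|A\|\sqrt{sx}$.

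We also use that two coins whose log-odds differ by $x$ have KL divergence at most $x^2/8$.

## 5 The algorithm

The algorithm measures a set $X$ of objects from a random origin $o\in X$. It predicts the triples whose diameter is not too small compared with their distance from $o$, and recurses on the others. Set
$$H=\lceil14\log n\rceil,\qquad \gamma=\frac1{20H^2},\qquad \alpha=\frac{\epsilon\gamma^2}{16}.$$

A *view* of $X$ from $o$ consists of a partition of $X\setminus\{o\}$ into *rings* $R_1,R_2,\dots$, representatives $q_j\in R_j$, and symmetric tables $\hat D^j$. Write $\Delta_j=D_{oq_j}$ and $V_j=\{o\}\cup R_1\cup\dots\cup R_j$. The view is *accurate* if, for all $j$,
$$\Delta_{j+1}\ge2\Delta_j,\qquad \Delta_j/4\le D_{oa}\le4\Delta_j\quad(a\in R_j),\tag{2}$$
$$|\hat D^j_{ab}-D_{ab}/\Delta_j|\le\alpha\quad(a,b\in V_j).\tag{3}$$
Each table has its own unit $\Delta_j$, which the algorithm never needs to know.

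Starting with $X=[n]$, the algorithm runs the following procedure to recursion depth $H$.

- Choose $o\in X$ uniformly at random and compute a view of $X$ from $o$.
- For each triple $\{a,b,c\}\subseteq X$, let $j$ be least such that $V_j$ contains it. If one of its three entries in $\hat D^j$ is at least $\gamma^2$, the triple is *resolved*. In that case set $\hat p^a_{bc}=\hat D^j_{ac}/(\hat D^j_{ab}+\hat D^j_{ac})$ for each ordering of the triple.
- Form a graph on $X\setminus\{o\}$ by joining two objects if they lie in a common unresolved triple. While the graph is nonempty:
  - Pick a vertex, and let $B_i$ be the set of vertices within $i$ hops of it in the current graph.
  - Find the least $i\ge0$ with $|B_{i+1}|\le(1+1/H)|B_i|$.
  - Make $B_{i+1}$ a *child* of $X$, and delete its *core* $B_i$ from the graph.
- Recurse, in parallel, on the children with at least three objects.

Only the first step asks questions.

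## 6 Adaptive selection of landmarks

Appendix A reduces computing a view to the following problem. An $N\times N$ matrix has the form $G=G^0+\nu I$, where $G^0\succeq0$ has rank at most $r$ and $\nu\ge0$ is unknown. A *call* to entry $(a,b)$ returns a fresh random variable in $[-1,1]$ with mean $G_{ab}$. We want all entries to within $4\lambda$, where $\lambda\le1$, with failure probability $\zeta\le1/2$.

If $N\le r^{3/2}$, estimate every entry directly. Otherwise set
$$\ell=\log(2N/\zeta),\quad T=\lceil\log_2(2N/\zeta)\rceil,\quad k=4rT,\quad t=\lceil C\sqrt k\,\ell/\lambda^2\rceil,$$
and proceed as follows.

- Estimate each $G_{aa}$ by $\hat G_{aa}$ to within $\lambda/20$. Estimate one principal block of size $r+1$ to within $\lambda/20$ in operator norm, and let $\hat\nu$ be the least eigenvalue of the estimate.
- Start with landmarks $S=\emptyset$ and uncovered objects $U=[N]$. Repeat for $T$ phases:
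  - Move $\min\{4r,|U|\}$ uniformly random elements of $U$ into $S$.
  - Estimate $G_{SS}$ by a symmetric $\hat G_{SS}$ to within $\lambda/20$ in operator norm. Put $A=\hat G_{SS}+(\lambda-\hat\nu)I$.
  - For every $a\notin S$, form two independent estimates $y_a,y'_a$ of the column $G_{Sa}$, with $t$ calls per coordinate.
  - Remove from $U$ every $a$ with $\hat\tau(a):=(\hat G_{aa}-\hat\nu-y_a^\top A^{-1}y'_a)/\lambda\le2$.
- For distinct $a,b\notin S$, output $y_a^\top A^{-1}y'_b$ from the last phase. For the other entries, output the direct estimates.

### 6.1 Query complexity guarantee

**Theorem 1.** *For every configuration in $\mathbb R^d$ and every unknown $\mu\ge0$, the algorithm $\epsilon$-learns with probability at least $1-1/n$. It asks*
$$O\big(n\min\{n,d^{3/2}\}\,\epsilon^{-2}L^{19}\big)$$
*queries in $O(L^2)$ rounds, and performs $\mathrm{poly}(n,1/\epsilon)$ arithmetic operations.*

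**Theorem 2.** *There are constants $n_0,\epsilon_0>0$ such that the following holds for all $n\ge n_0$, $d\ge2$, $\epsilon\le\epsilon_0$ and $\mu\in[0,1]$. An algorithm that knows $\mu$, and $\epsilon$-learns every configuration of unit vectors in $\mathbb R^d$ with probability $2/3$, must in the worst case ask*
$$\Omega\big(n\min\{n,d^{3/2}\}\,\epsilon^{-2}L^{-2}\big)$$
*queries.*

The proofs are in Appendices A and B. We have not optimized the power of $L$, and we make no claim about practical performance or about the information-gain heuristic of Tamuz et al.

The predictions can be turned into a kernel without further queries. The constraints $D_{ab}\ge1$ and
$$|D_{ac}-\hat p^a_{bc}(D_{ab}+D_{ac})|\le\epsilon(D_{ab}+D_{ac}),$$
over distinct $a,b,c$, are linear in $K\succeq0$ and $\mu\ge0$. A rescaling of the truth satisfies this semidefinite program, and every solution predicts all triples to within $2\epsilon$. A solution of rank $d$ exists, although we do not claim to find one efficiently.

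### 6.2 The logistic model: the same complexity

Tamuz et al. also consider the model $p^a_{bc}=1/(1+e^{K_{ac}-K_{ab}})$, and find that their heuristic selects poor triples under it. The worst-case number of queries is nevertheless the same.

**Theorem 3.** *In the logistic model with unit vectors, for $n\ge n_0$, $d\ge2$ and $\epsilon\le\epsilon_0$, the query complexity of $\epsilon$-learning is $\tilde\Theta(n\min\{n,d^{3/2}\}/\epsilon^2)$.*

The proof is in Appendix C.

## Appendix A. Proof of Theorem 1

We first analyze the matrix problem of Section 6, then use it to compute views, and finally analyze the recursion.

### A.1 Noisy Gram completion

**Lemma 1.** *With probability at least $1-\zeta$, the procedure of Section 6 estimates every entry of $G$ to within $4\lambda$. It makes $O(N\min\{N,r^{3/2}\}\ell^4/\lambda^2)$ calls in $O(\ell)$ rounds.*

*Proof.* The case $N\le r^{3/2}$ follows from (F1), so assume $N>r^{3/2}$. We use (F1) and (F2) a total of $O(TN^2)$ times with $x=C\ell$. All these bounds then hold with probability at least $1-\zeta/2$.

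*Cost.* We always have $|S|\le k=O(r\ell)$. By (F2), a phase costs $O(k^2(k+\ell)/\lambda^2+Nkt)$ calls, and so does the initial step. Since $r^3\le Nr^{3/2}$, the total is as claimed.

*Error without column noise.* Write $G^0_{ab}=x_a\cdot x_b$ with $x_a\in\mathbb R^r$. For a set $S$, let $F$ be the matrix with rows $x_b$, $b\in S$, and define
$$\Psi=F^\top F,\qquad \tau_S(a)=x_a^\top(\Psi+\lambda I)^{-1}x_a.$$
The score $\tau_S(a)$ can only decrease as $S$ grows. For $a\notin S$ we have $g_a:=G_{Sa}=Fx_a$.

Every principal block of $G$ of size $r+1$ has least eigenvalue $\nu$, so $|\hat\nu-\nu|\le\lambda/20$. Hence $A=A_0+E$, where $A_0=FF^\top+\lambda I$ and $\|E\|\le\lambda/10$. Put $P=I-F^\top A^{-1}F$, so that
$$G^0_{ab}-g_a^\top A^{-1}g_b=x_a^\top Px_b\qquad(a,b\notin S).$$
For all $s>0$ we have $I-F^\top(FF^\top+sI)^{-1}F=s(\Psi+sI)^{-1}$. The matrix $A$ lies between $FF^\top+0.9\lambda I$ and $FF^\top+1.1\lambda I$, and inversion reverses the semidefinite order. Therefore
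$$0.9\lambda(\Psi+\lambda I)^{-1}\preceq P\preceq1.1\lambda(\Psi+\lambda I)^{-1}.\tag{4}$$

*Column noise.* Let $e_a=y_a-g_a$ and $e'_b=y'_b-g_b$. These are independent of each other and of $A$, even when $a=b$. We have
$$y_a^\top A^{-1}y'_b-g_a^\top A^{-1}g_b=e_a^\top A^{-1}g_b+g_a^\top A^{-1}e'_b+e_a^\top A^{-1}e'_b.$$
Now $\|A_0^{-1}g_a\|^2=x_a^\top\Psi(\Psi+\lambda I)^{-2}x_a\le\tau_S(a)$, and $A^{-1}=(I+A_0^{-1}E)^{-1}A_0^{-1}$. So $\|A^{-1}g_a\|\le\sqrt{\tau_S(a)}/0.9$. By (F1), the first two terms total at most $C(\sqrt{\tau_S(a)}+\sqrt{\tau_S(b)})\sqrt{\ell/t}$ in absolute value.

For the third term, (F1) applied to each row of $A^{-1}$ gives $\|A^{-1}e'_b\|\le C\|A^{-1}\|_F\sqrt{\ell/t}$, and $\|A^{-1}\|_F\le\sqrt k/(0.9\lambda)$. Applying (F1) to $e_a$, conditionally on $e'_b$, bounds the term by $C\sqrt k\,\ell/(\lambda t)$. With our choice of $t$,
$$|y_a^\top A^{-1}y'_b-g_a^\top A^{-1}g_b|\le\frac\lambda{20}\Big(\sqrt{\tau_S(a)}+\sqrt{\tau_S(b)}+1\Big).\tag{5}$$

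Take $a=b$, and combine (4), (5) and $2\sqrt\tau\le\tau+1$. This gives
$$|\hat\tau(a)-\tau_S(a)|\le0.15\,\tau_S(a)+0.2.$$
Thus every $a\in U$ with $\tau_S(a)\le1$ is removed, and every object removed by the test has $\tau_S(a)\le3$.

*Progress.* If $|U|\le4r$, the next phase empties $U$. Otherwise let $J$ be the $4r$ new landmarks, let $a$ be uniform in $U\setminus J$, and put $J^+=J\cup\{a\}$. Given $J^+$, the object $a$ is uniform in $J^+$. By the Sherman–Morrison formula and a trace computation,
$$\tau_{J^+}(a)=\frac{\tau_J(a)}{1+\tau_J(a)},\qquad\sum_{b\in J^+}\tau_{J^+}(b)\le r.$$
So $\tau_J(a)>1$ with probability at most $2r/(4r+1)<1/2$. Since $S\supseteq J$, each phase halves the expectation of $|U|$, where $|U|$ is counted as zero once a tail bound has failed. Hence $U$ is empty after $T$ phases, except with further probability $N2^{-T}\le\zeta/2$.

At that point every $a\notin S$ has $\tau_S(a)\le3$. By (4) and Cauchy–Schwarz, $|x_a^\top Px_b|\le3.3\lambda$ for $a,b\notin S$. Adding (5) leaves the error below $4\lambda$. The directly estimated entries have error at most $\lambda$. ∎

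### A.2 Views

**Lemma 2.** *For any $X$ and $o\in X$, an accurate view can be computed with probability at least $1-(\epsilon/n)^5$, using $O(|X|\min\{n,d^{3/2}\}L^{10}/\alpha^2)$ queries in $O(L)$ rounds.*

*Proof.* Each step below fails with probability at most $(\epsilon/n)^{8}$ per use, when its constants are large enough. A union bound over the steps and the at most $n$ rings gives the stated probability.

*Rings.* Choose $q$ uniformly from the current part, which is initially $X\setminus\{o\}$. For each other $a$ in the part, estimate $p^o_{qa}=D_{oa}/(D_{oa}+D_{oq})$ to within $1/20$ using $O(L)$ queries.

- If the estimate is below $1/4$, put $a$ in the inner part. Then $D_{oa}<D_{oq}/2$.
- If it is above $3/4$, put $a$ in the outer part. Then $D_{oa}>2D_{oq}$.
- Otherwise put $a$ in a ring with representative $q$. Then $D_{oa}/D_{oq}\in[1/4,4]$.

Recurse on both parts, and list the rings from inner to outer. This gives (2).

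If a part has size $s$ and $q$ is its $(i+1)$-st closest object to $o$, the two new parts have sizes at most $i$ and $s-1-i$. So the expected sum of squared part sizes shrinks by a factor $2/3$ per level. After $O(L)$ levels no part remains, except with the allowed probability. If one does, we abort.

*Unbiased distance samples.* Fix $j$, and write $q=q_j$ and $\Delta=\Delta_j$. By (2), $D_{ab}\le16\Delta$ on $V_j$. Let $w=\lceil2\log_2(64/\alpha)\rceil=O(L)$, and let $W$ be the union of the rings $R_i$ with $j-w\le i\le j$.

To each $a\in W\cup\{o\}$ we assign $f(a)\in\{o,q\}$ with $D_{af(a)}\ge\Delta/8$. Set $f(o)=q$ and $f(q)=o$. For any other $a$, ask $(a;o,q)$ a total of $O(L)$ times, and let $f(a)$ be the less frequent answer. Except with the allowed probability, $D_{af(a)}\ge\frac12\max\{D_{ao},D_{aq}\}$. This maximum is at least $\Delta/4$ by the triangle inequality.

If $(a;b,c)$ is repeated until the answer is $b$, the number of answers $c$ is geometric with mean $D_{ab}/D_{ac}$. For $a\ne b$, write $f=f(a)$ and $\{f,f'\}=\{o,q\}$. Then
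$$\frac{D_{ab}}\Delta=\frac{D_{ab}}{D_{af}}\cdot\frac{D_{fa}}{D_{ff'}}.$$
Both ratios are at most $128$. Each is the mean of such a count, or is trivially $1$ because $b=f$ or $a=f'$. The product of two independent counts is therefore an unbiased sample of $D_{ab}/\Delta$.

To draw a count, we ask its query $h=CL$ times at once and abort if the count reaches $h$. For the analysis, imagine that such a count is instead reported as $h$ plus the mean of the geometric variable. By memorylessness, the reported value is still unbiased, and it is at most $h+128$. Each count reaches $h$ with probability at most $(128/129)^h$, and we draw $h^4\,\mathrm{poly}(n/\epsilon)$ counts. So the real and imagined runs agree except with the allowed probability. We may thus treat the samples as unbiased and bounded by $\Lambda=(h+128)^2$.

*Tables.* For $a,b\in W$, put
$$G_{ab}=\frac{D_{oa}+D_{ob}-D_{ab}}{2\Delta}=\frac{(M_a-M_o)\cdot(M_b-M_o)+\mu/2}{\Delta}+\frac{\mu}{2\Delta}\mathbf 1[a=b].\tag{6}$$
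This is a positive semidefinite matrix of rank at most $d+1$ plus a multiple of $I$. Three distance samples give a call to $G/\Lambda$. Lemma 1 with $\lambda=\alpha/(32\Lambda)$ and $\ell=O(L)$ estimates $G$ entrywise to within $\alpha/8$. Since $D_{oa}/\Delta=G_{aa}$ and $D_{ab}/\Delta=G_{aa}+G_{bb}-2G_{ab}$, we obtain $D/\Delta$ on $W\cup\{o\}$ to within $\alpha/2$.

Extend the table to $V_j$ by treating the remaining objects as copies of $o$. By (2), they lie within $\rho$-distance $2\cdot2^{-w/2}\sqrt\Delta$ of $o$. The replacement changes any distance by at most $4\cdot2^{-w/2}\sqrt\Delta$, and all distances in $V_j$ are at most $4\sqrt\Delta$. So it changes $D/\Delta$ by at most $32\cdot2^{-w/2}\le\alpha/2$. This proves (3).

*Cost.* A call costs $O(L)$ queries, and $\ell^4\Lambda^2=O(L^8)$. Each object lies in at most $w+1=O(L)$ of the sets $W$, all of which are processed in parallel. ∎

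### A.3 Proof

The first three steps concern a set $X$ whose view is accurate.

*Resolved triples are predicted well.* Let $\{a,b,c\}$ be resolved in table $j$, and put $x=D_{ab}/\Delta_j$ and $y=D_{ac}/\Delta_j$. The largest of the three normalized squared distances is at least $\gamma^2-\alpha\ge\gamma^2/2$. Since $D_{bc}\le2(D_{ab}+D_{ac})$, it follows that $x+y\ge\gamma^2/4$. Errors $e_1,e_2\in[-\alpha,\alpha]$ in $x,y$ change $y/(x+y)$ by
$$\frac{|xe_2-ye_1|}{(x+y)(x+y+e_1+e_2)}\le\frac{\alpha}{\gamma^2/4-2\alpha}\le\frac{8\alpha}{\gamma^2}\le\epsilon.$$

*Unresolved triples reach a child.* In an unresolved triple, all squared distances are at most $2\gamma^2\Delta_j$. One member lies in $R_j$, at distance at least $\sqrt{\Delta_j}/2$ from $o$. Hence every member is at distance at least $\sqrt{\Delta_j}/4$ from $o$. So the triple avoids $o$ and forms a triangle in the graph. Moreover, every edge $ab$ satisfies
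$$\rho(a,b)\le6\gamma\,\rho(a,o).\tag{7}$$
When a core first meets this triangle, all three of its vertices are still present. They therefore all belong to the corresponding child.

*Children are small.* The stopping index satisfies $(1+1/H)^i\le n$, so $i+1\le H^2$. Two members $a,b$ of a child are thus joined by a path of at most $2H^2$ edges. By (7), the distance to $o$ grows by a factor of at most $1+6\gamma$ along each edge. Summing the edge lengths gives
$$\rho(a,b)\le\big((1+6\gamma)^{2H^2}-1\big)\rho(a,o)\le(e^{0.6}-1)\rho(a,o)<\rho(a,o).$$
A child containing $a$ therefore has size at most
$$\mathrm{rk}(a,o):=|\{b\in X:\rho(a,b)<\rho(a,o)\}|.$$
The cores are disjoint, and each child is at most $1+1/H$ times as large as its core. Hence
$$\sum_{\text{children }Y}|Y|^2\le(1+1/H)\sum_{a\in X}\mathrm{rk}(a,o).\tag{8}$$
For each $a$ we have $\sum_{o\in X}\mathrm{rk}(a,o)\le\binom{|X|}2$. So the right side of (8), which does not depend on the view, has expectation at most $\frac34|X|^2$ over the choice of $o$.

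*Correctness.* Let $\Phi_i$ be the sum of $|X|^2$ over the sets at depth $i$, or zero if some view at a smaller depth was inaccurate. By (8),
$$\mathrm E\,\Phi_H\le(3/4)^Hn^2\le n^{-2}.$$
Whatever the answers are, the sets at any one depth have total size at most $(1+1/H)^Hn\le3n$. So at most $Hn$ views are computed. With probability at least $1-n^{-2}-Hn(\epsilon/n)^5\ge1-1/n$, all of them are accurate and no set remains at depth $H$. Every triple has then been resolved, and every prediction is within $\epsilon$.

*Cost.* Sum Lemma 2 over $H$ depths, each of total size at most $3n$, and use $\alpha^{-2}=O(L^8/\epsilon^2)$. This gives the stated numbers of queries and rounds. The computation consists of averaging, linear algebra, listing triples and breadth-first search. ∎

## Appendix B. Proof of Theorem 2

We first prove a lower bound for a game with Gaussian noise, and then simulate triple queries within that game.

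### B.1 The hidden pair game

Let $C_1L\le k\le n^{2/3}$, where $C_1$ is a large constant. Define the $2k\times2k$ matrices
$$\Sigma=\frac1{3k}\begin{pmatrix}I&0\\0&2I\end{pmatrix},\qquad\Gamma=\frac1{3k}\begin{pmatrix}I&0\\0&-\frac12I\end{pmatrix}.$$
Under the law $P_0$, the vectors $u_1,\dots,u_n$ are independent $\mathcal N(0,\Sigma)$. For a pair $e=\{a,a'\}$, the law $P_e$ is the same except that $u_a,u_{a'}$ are jointly Gaussian with cross-covariance $\Gamma$. That is, their first $k$ coordinates agree, and their remaining coordinates have correlation $-1/4$. These matrices are chosen so that
$$\operatorname{tr}\Sigma=1,\qquad\operatorname{tr}\Gamma=1/6,\qquad\operatorname{tr}(\Gamma\Sigma)=0.$$
The second identity makes the hidden pair similar to each other. The third makes their similarities to any common landmark nearly uncorrelated.

Let $v_b=u_b/\|u_b\|$. A call to a pair $\{b,c\}$ of distinct objects returns $\eta\,v_b\cdot v_c+Z$, with fresh $Z\sim\mathcal N(0,1)$. The pair $e$ is uniformly random, the vectors follow $P_e$, and the player must name $e$.

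For fixed $e$, the following bounds hold together with probability at least $0.99$, under either $P_0$ or $P_e$:
$$|v_b\cdot v_c|\le C\sqrt{L/k}\ \ \text{for all pairs }\{b,c\}\ne e,\qquad\big|\|u_a\|-1\big|\le C/\sqrt k\ \ \text{for }a\in e,\tag{9}$$
$$|v_b^\top\Sigma v_c|,\ \ |v_b^\top\Gamma v_c|,\ \ |v_b^\top\Gamma v_b|\ \le\ C\sqrt L/k^{3/2}\quad\text{for distinct }b,c\notin e.\tag{10}$$
Under $P_e$, the same event can be taken to include
$$v_a\cdot v_{a'}\ge1/8.\tag{11}$$

To see this, note that each $u_b\cdot u_c$ is a quadratic form of norm $O(1/k)$ in $\Theta(k)$ standard Gaussians. Its mean is $1$ if $b=c$, $1/6$ for the hidden pair, and $0$ otherwise. The unnormalized quantities in (10) are forms of norm $O(1/k^2)$ and mean zero. For the last of them this uses $\operatorname{tr}(\Gamma\Sigma)=0$. Now apply (F3) with $x=10L$, and with constant $x$ for the two norms in (9). For large $C_1$, all $\|u_b\|^2$ lie in $[0.9,1.1]$ and, under $P_e$, $u_a\cdot u_{a'}\ge0.15$. Normalizing gives the bounds.

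**Lemma 3.** *There is a constant $c_1>0$ such that, for $n\ge n_0$ and $\eta\ge\epsilon$, a player making at most $Q'\le c_1nk^{3/2}/(\eta^2L)$ calls names $e$ with probability at most $1/5$.*

*Proof.* We may assume that the player is deterministic. Put $m=\lfloor400Q'/n\rfloor$ and $m'=\lfloor100Q'/\binom n2\rfloor$. Since $k^{3/2}\le n$,
$$m\eta^2\le400c_1k^{3/2}/L,\qquad m'\eta^2\le400c_1.\tag{12}$$
For a pair $e$, stop the player just before its $(m+1)$-st call meeting $e$, or just before its $(m'+1)$-st call to $e$ itself. Let $F_e$ be the event that it is stopped or outputs $e$.

The law $P_0$ does not depend on $e$, and a given call meets a uniform $e$ with probability at most $4/n$. By Markov's inequality, the average of $P_0(F_e)$ over $e$ is at most $0.02+1/\binom n2\le0.1$. It thus suffices to show, for each fixed $e$, that the stopped transcripts under $P_0$ and $P_e$ are within total variation distance $0.1$.

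*Linearizing the calls.* Modify the game as follows. A call to $e$ returns pure noise. A call to $\{a,b\}$ with $a\in e$ and $b\notin e$ returns $\eta\xi_{ab}+Z$, where $\xi_{ab}=u_a\cdot v_b=\|u_a\|\,v_a\cdot v_b$.

Condition on vectors satisfying (9). The means of these two kinds of call change by at most $\eta$ and $O(\eta\sqrt L/k)$ respectively. By the chain rule and (12), the KL divergence between the original and modified stopped transcripts is
$$O(m'\eta^2+m\eta^2L/k^2)=O(c_1).$$
So, under either law, the modification moves the stopped transcript by at most $0.01+O(\sqrt{c_1})$ in total variation.

*Comparing the modified games.* Condition on the vectors outside $e$, and on the noise in all calls except those with exactly one end in $e$. These have the same distribution under both laws, and (10) holds with probability at least $0.99$. Assume that it does.

The $\xi_{ab}$ are now centered and jointly Gaussian. Their variances $v_b^\top\Sigma v_b$ are the same under both laws. The covariance of two distinct ones is zero or one of the quantities in (10).

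Draw in advance $m$ answers $Y_i=\eta\xi_{ab}+Z_i$ for each such pair $(a,b)$, and call them a block. With $s=\eta^2\operatorname{Var}\xi_{ab}$, Gram–Schmidt within the block gives the uncorrelated residuals
$$Y_i-\frac s{1+(i-1)s}\sum_{i'<i}Y_{i'}.$$
Each residual has variance at least $1$, because it contains $Z_i$. Its coefficient on $\xi_{ab}$ is $\eta/(1+(i-1)s)\le\eta$. Scale the residuals to unit variance. This transformation is the same under both laws. Reading the first $i$ answers of a block is equivalent to reading its first $i$ residuals.

The player therefore reads at most $m$ coordinates of a Gaussian vector of length at most $2nm$, and $\log(2nm+2)=O(L)$. Under either law, the coordinates have unit variance and covariances at most $\beta=C\eta^2\sqrt L/k^{3/2}$ in absolute value. By (12), $m\beta\sqrt L=O(c_1)$. Lemma 4 below shows that both transcripts are within total variation distance $O(c_1)$ of the transcript on independent coordinates.

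The total distance is $0.03+O(\sqrt{c_1})$, which is below $0.1$ for small $c_1$. ∎

**Lemma 4.** *Let $Y\sim\mathcal N(0,I+E)$ in $\mathbb R^N$, with $E_{ii}=0$ and $|E_{ij}|\le\beta$. A deterministic algorithm adaptively reads at most $m$ coordinates, where $m\beta\le1/2$. Its transcript is within total variation distance $O(m\beta\sqrt{\log2N})$ of its transcript on $\mathcal N(0,I)$.*

*Proof.* Suppose the coordinates in $S$ have been read and $i\notin S$ is next. The rows of $E_{SS}$ have absolute sums at most $1/2$, so the rows of $(I+E_{SS})^{-1}$ have absolute sums at most $2$.

The conditional variance of $Y_i$ is $1-E_{iS}(I+E_{SS})^{-1}E_{Si}$, which lies in $[1-2m\beta^2,1]\subseteq[1/2,1]$. With $z=E_{\cdot S}Y_S\in\mathbb R^N$, the conditional mean is
$$E_{iS}(I+E_{SS})^{-1}Y_S=z_i-E_{iS}(I+E_{SS})^{-1}z_S,$$
which is at most $2\|z\|_\infty$ in absolute value. Hence the KL divergence of $\mathcal N(0,1)$ relative to this conditional law is $O(\|z\|_\infty^2+m\beta^2)$.

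When the input is $\mathcal N(0,I)$, each $z_j$ is a martingale with conditionally Gaussian increments of variance at most $\beta^2$. So $\mathrm E\,e^{sz_j}\le e^{s^2m\beta^2/2}$ for all $s$, and $\mathrm E\|z\|_\infty^2=O(m\beta^2\log2N)$. The chain rule gives total divergence $O(m^2\beta^2\log2N)$, and Pinsker's inequality finishes the proof. ∎

### B.2 Proof

Suppose the learner makes at most $Q$ queries. Let $k=\lfloor\min\{d,n^{2/3}\}/3\rfloor$, so that $\min\{n,d^{3/2}\}\le(3k+3)^{3/2}$. Let $\kappa=C_2\epsilon$ for a large constant $C_2$, and take $\epsilon_0$ small enough that $\kappa\le1/6$.

*Case $k<C_1L$.* It is enough to show $Q=\Omega(n/\epsilon^2)$. Place the objects at the vertices of a regular polygon on the unit circle. Some object $a$ appears in at most $3Q/n$ queries in expectation.

Let $\phi$ be the least positive multiple of $2\pi/n$ with $\phi\ge\sqrt\mu$. Then $\phi\le\sqrt\mu+2\pi/n\le3/2$, and $\rho(a,x)\ge\max\{\sqrt\mu,4/n\}\ge\phi/3$ for all $x\ne a$. Let $b,c$ be the objects at angle $\phi$ on either side of $a$, so that $p^a_{bc}=1/2$.

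Rotate $a$ toward $b$ by the angle $\kappa\phi$. Afterwards
$$D_{ac}-D_{ab}=4\sin\phi\,\sin(\kappa\phi),\qquad D_{ab}+D_{ac}\le5\phi^2.$$
So $p^a_{bc}$ moves by $\Omega(\kappa)$, which exceeds $2\epsilon$, and the learner must distinguish the two configurations. Each $\rho(a,x)$ changes by a factor in $[1-3\kappa,1+3\kappa]$. Queries involving $a$ thus contribute KL divergence $O(\kappa^2)$ each, and the others contribute nothing. Pinsker's inequality gives $\kappa^2Q/n=\Omega(1)$.

*Case $k\ge C_1L$.* We use the learner to play the game with $\eta=C_3\kappa\sqrt L$, for a large constant $C_3$. Fix unit vectors $z_1,\dots,z_n\in\mathbb R^k$ with $|z_a\cdot z_b|\le1/2$ for $a\ne b$. Random unit vectors have this property with positive probability. Define the unit vectors
$$M_a=(\sqrt{1-\kappa}\,z_a,\ \sqrt\kappa\,v_a)\in\mathbb R^{3k}\subseteq\mathbb R^d.$$
Then $D_{ab}=\bar D_{ab}-2\kappa\,v_a\cdot v_b$, where $\bar D_{ab}=\mu+2-2(1-\kappa)z_a\cdot z_b\in[1,4]$ is known. In particular $D_{ab}\in[1/2,9/2]$ and $p^a_{bc}\in[1/10,9/10]$.

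First we show that accurate predictions reveal $e$. Put $s_{ab}=\log(\bar D_{ab}/D_{ab})$, so that
$$\log\frac{p^a_{bc}}{1-p^a_{bc}}-\log\frac{\bar D_{ac}}{\bar D_{ab}}=s_{ab}-s_{ac}.\tag{13}$$
By (11), $s_{ab}\ge\kappa/16$ for the hidden pair. By (9) and the choice of $C_1$, $|s_{ab}|\le\kappa/100$ for all other pairs. So (13) exceeds $\kappa/20$ when $\{a,b\}=e$, and is at most $\kappa/50$ otherwise. The predictions determine (13) to within $O(\epsilon)$, which is at most $\kappa/100$ for large $C_2$. The triple with the largest estimate therefore identifies $e$.

Next we simulate queries. From the answer $Y$ to a call $\{a,b\}$, compute
$$\frac{\bar D_{ab}-2\kappa Y/\eta}8=\frac{D_{ab}}8-\frac{Z}{4C_3\sqrt L}.$$
Clip this number to $[0,1]$ and toss a coin with that bias. By the Gaussian tail bound, the coin shows heads with probability within $(\epsilon/n)^5$ of $D_{ab}/8$.

To answer $(a;b,c)$, repeatedly pick the $ab$-coin or the $ac$-coin at random and toss it, until a head appears. Answer $b$ if the head came from the $ac$-coin, and $c$ otherwise. With exact coins this has the law (1) and uses at most $16$ calls in expectation. Cutting the simulation off after $Q'=1600Q$ calls then loses probability at most $0.01$.

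Suppose $Q'\le c_1nk^{3/2}/(\eta^2L)$. Then $Q'\le(n/\epsilon)^2$, so the inexact coins lose probability at most $(\epsilon/n)^3$. The failure of (9) or (11) loses another $0.01$. We name $e$ with probability at least $2/3-0.03$, contradicting Lemma 3. Hence $Q=\Omega(nk^{3/2}/(\epsilon^2L^2))$. ∎

## Appendix C. Proof of Theorem 3

*Upper bound.* Repeat $(a;b,c)$ until the answer is $b$, and let $\chi$ count the answers $c$. With $p=p^a_{bc}\ge1/(1+e^2)$,
$$\mathrm E\sum_{i=1}^{\chi}\frac1i=\sum_{i\ge1}\frac{(1-p)^i}i=-\log p.$$
The difference of two such sums, for $(a;c,b)$ and $(a;b,c)$, is thus an unbiased sample of $K_{ab}-K_{ac}$. Any pair $\{a,b\}$ can be changed into $\{1,2\}$ by at most two replacements of one object. Adding the corresponding samples gives an unbiased sample of
$$D'_{ab}:=4-2(K_{ab}-K_{12})=\mu'+\|M_a-M_b\|^2,\qquad\mu'=2+2K_{12}\ge0.$$

As in Lemma 2, abort if $\chi\ge h=CL$. In the analysis, replace the sum on that event by its conditional mean, which is at most $h+e^2$. The samples are then unbiased and bounded by $O(L)$. Apply Lemma 1 to the matrix (6) built from $D'$, with $o=1$ and $\Delta=1$, after rescaling by this bound. Using $\tilde O(n\min\{n,d^{3/2}\}/\epsilon^2)$ queries, we obtain every $D'_{ab}$ to within $\epsilon$. This gives every log-odds $(D'_{ac}-D'_{ab})/2$, and hence every probability, to within $\epsilon$.

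*Lower bound.* We follow Section B.2. If $k<C_1L$, use the polygon with the angle $\phi\in[1,3/2]$ chosen there for $\mu=1$. The rotation changes the log-odds of each query involving $a$ by $O(\kappa)$. It changes $K_{ab}-K_{ac}$ from $0$ to $2\sin\phi\,\sin(\kappa\phi)=\Omega(\kappa)$. So again $Q=\Omega(n/\epsilon^2)$.

If $k\ge C_1L$, use the same vectors $M_a$ with $\mu=0$, so that $K_{ab}=1-D_{ab}/2$. The log-odds minus the known quantity $(\bar D_{ac}-\bar D_{ab})/2$ equals $s_{ab}-s_{ac}$, now with $s_{ab}=\kappa\,v_a\cdot v_b$. These numbers satisfy the same bounds as before, so accurate predictions reveal $e$.

To simulate a query, toss a Poisson$(4)$ number of $ab$-coins and declare success if none shows heads. With exact coins, success has probability $e^{-D_{ab}/2}$. Race this experiment against the one for $ac$, and answer $b$ if it succeeds first. The answer has the logistic law and costs at most $4e^{9/4}<40$ calls in expectation. With the cutoff $Q'=4000Q$, Lemma 3 gives $Q=\Omega(nk^{3/2}/(\epsilon^2L^2))$ as before. ∎
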